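\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\h}{\mathsf{h}}
\newcommand{\Cs}{\mathsf{C}}
\newcommand{\m}{\mathsf{m}}
\newcommand{\F}{\bar F}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{On the Capacity Region of Non-Degraded Block-Fading Optical Intensity Broadcast Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the $K$-user optical intensity broadcast channel (OI-BC) with i.i.d.\ block fading that is known only to the receivers. The fading laws are arbitrary apart from a finite logarithmic moment, so the channel is in general not degraded. An inner bound is obtained by letting one message select a tree codebook and the others select a path in it. An outer bound is obtained from a minimax channel enhancement and an uncrossing argument for entropy-power curves. If the users have distinct outage probabilities, the bounds meet asymptotically on all rate tuples above explicit thresholds that do not depend on the signal-to-noise ratio (SNR). On this set, under a peak-intensity constraint, an average-intensity constraint, or both, they give the capacity region with a gap that vanishes as the SNR and the coherence time grow. Under a second-moment constraint they give the same part of the region exactly at every SNR, in the limit of long coherence time. With no condition on the outage probabilities, rates, SNR, or coherence time, the whole region is determined to within $\log K+3.4$ nats, summed over all users.
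\end{abstract}

\section{Introduction}
\IEEEPARstart{O}{ptical} wireless access points are meant to serve many mobile terminals at once. They typically use intensity modulation and direct detection, so the input is non-negative and is limited in peak value, in mean value, or in both. Their links also fade. Turbulence changes the gain outdoors \cite{Zhu2002}. Indoors, the gain depends on how a terminal is held, and it is zero when the source is blocked or leaves the field of view \cite{Soltani2019}. The probability of such an outage generally differs from user to user, and each fading state lasts for a very large number of symbols.

Without fading, much is known. For one user, capacity bounds and high signal-to-noise ratio (SNR) asymptotics were given in \cite{McKellips2004,Hranilovic2004,Lapidoth2009}. The multiple access channel was treated in \cite{Zhou2019,Li2022}. For the optical intensity broadcast channel (OI-BC), the authors in \cite{Chaaban2016} obtained a constant gap at high SNR. Yang, Li, and Wang \cite{Yang2023} combined decompositions of maximum-entropy inputs with the conditional entropy power inequality (EPI), and identified the hyperplane that bounds the $K$-user region at high SNR. They closed by asking how fading affects the region.

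If the transmitter knows the fading, the channel splits into parallel degraded channels \cite{LiGoldsmith2001}. If it does not, the capacity region is a long-standing open problem, even for two users and a second-moment constraint \cite{Tuninetti2003,Tse2012}. Tse and Yates \cite{Tse2012} determined the two-user region to within about six bits per user and complex symbol, and considered $K$ users in \cite{Yates2011}. Further two-user bounds appear in \cite{Jafarian2011,Farsani2013}. Stochastically ordered fading gives a degraded channel \cite{Lin2017}, but even then Gaussian inputs can be suboptimal \cite{Abbe2012}. General broadcast theory does not settle the question. Marton's inner bound is not always tight \cite{Huang2026}, and the two-receiver characterization in \cite{Single2026} ranges over auxiliary alphabets of all finite sizes.

In this paper, we consider $K$ users whose fading laws need not be ordered. We assume i.i.d.\ block fading with a finite logarithmic moment. Let $1-p_k$ be the outage probability of user $k$, and let $P$ be the largest entropy power of an admissible input. We introduce an explicit region $\mathcal G(P)$ and prove the following.
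\begin{itemize}
\item If the $p_k$ are distinct, $\mathcal G(P)$ is asymptotically the capacity region on all rate tuples above thresholds that depend only on the fading laws (Theorem~\ref{thm:main}). Under the three intensity constraints, the gap vanishes as $P$ and the coherence time grow. Under a second-moment constraint, only the coherence time has to grow.
\item In the same setting, when all rates are large, the boundary tends to the hyperplane $\sum_kR_k/p_k=\frac12\log P+\Lambda$, with an explicit constant $\Lambda$ (Theorem~\ref{thm:plane}).
\item For all outage probabilities, SNRs, and coherence times, the whole region is determined to within $\log K+3.4$ nats in total (Theorems~\ref{thm:in2} and~\ref{thm:out2}). A constant gap per user gives a total that is linear in $K$.
\end{itemize}

The main new step is the outer bound. For two users it amounts to evaluating the K\"orner--Marton bound \cite{Marton1979}. For more users, single-letterization produces $K-1$ auxiliary variables that are not nested. We show that their mutual information curves can nevertheless be nested at no cost.

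Several ingredients come from earlier work. Costa's concavity of entropy power \cite{Costa1985} was applied to two fading users in \cite{Jafarian2011}, and is closely related to the single-crossing property in \cite{Guo2011}. Channel enhancement is due to \cite{Weingarten2006} and was used for fading in \cite{Tse2012}. The information curves of superposition and tree codes were studied in \cite{Merhav2010,Bustin2013}. That superposition coding (SC) needs the receivers to be ordered only at the optimizing distribution is the idea behind \cite{Nair2010,Kim2016}.

Sec.~\ref{sec:model} gives the model. Secs.~\ref{sec:long} and~\ref{sec:any} treat long and arbitrary coherence times, respectively. Sec.~\ref{sec:end} states what remains open. Two lemmas are proved in the Appendices.

\textbf{Notation:} Logarithms are natural, and rates are in nats per symbol. We write $\h(\cdot)$ for differential entropy, $\mathsf H(\cdot)$ for entropy, and $\I(\cdot\,;\cdot)$ for mutual information. Further, $[K]=\{1,\dots,K\}$, $x^+=\max\{x,0\}$, and $\wedge$ and $\vee$ are the minimum and maximum. The expectation of $X$ restricted to an event $B$ is $\E[X;B]$. We put
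\[
\gamma_v(s)=\tfrac12\log(1+sv),\qquad \psi_v(s)=\frac{s}{1+sv},\qquad \psi_v(\infty)=\frac1v .
\]

\section{Channel Model}\label{sec:model}
A codeword consists of $n$ blocks $\bm X_1,\dots,\bm X_n\in\mathbb R^T$, where $T$ is the coherence time. There are $K\ge2$ users, and in block $i$ user $k$ receives
\begin{equation}
\bm Y_{k,i}=\sqrt{S_{k,i}}\,\bm X_i+\bm Z_{k,i}.
\end{equation}
The noise has i.i.d.\ $\mathcal N(0,1)$ entries. The gains $S_{k,i}$, $i\in[n]$, are i.i.d.\ copies of a random variable $S_k\ge0$ and are independent of the input and the noise. User $k$ knows its own gains, while the transmitter knows only their law. We write
\[
\F_k(s)=\Pr(S_k>s),\qquad p_k=\F_k(0),
\]
and assume throughout that
\begin{equation}\label{eq:moment}
p_k>0,\qquad \E\bigl[\,|\log S_k|\,;\,S_k>0\bigr]<\infty,\qquad k\in[K].
\end{equation}

Every codeword obeys one of the following constraints.
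\begin{itemize}
\item[(C1)] Its symbols lie in $[0,\mathsf A]$.
\item[(C2)] Its symbols are non-negative, and their average is at most $\mathsf E$.
\item[(C3)] Both (C1) and (C2) hold, with $\alpha=\mathsf E/\mathsf A\in(0,\frac12)$ fixed.
\item[(C0)] Its symbols are real, and their mean square is at most $P$.
\end{itemize}
The first three define the OI-BC, and the last defines the classical fading Gaussian BC. Under (C1)--(C3), let $\xi$ be the admissible scalar input of maximum entropy. It is uniform, exponential, or truncated exponential, respectively \cite{Lapidoth2009}. We then set
\[
P=\frac{e^{2\h(\xi)}}{2\pi e}.
\]
For example, $P=\mathsf A^2/(2\pi e)$ under (C1) and $P=e\mathsf E^2/(2\pi)$ under (C2). High SNR means that $P\to\infty$ while the fading laws stay fixed.

The codeword is a function of independent uniform messages $M_1,\dots,M_K$, and user $k$ decodes $M_k$. The capacity region $\mathcal C_T$ is the closure of the set of rate tuples $\bm R$ that are achievable with vanishing error probability as $n\to\infty$, with $T$ fixed. We let $\mathcal C_\infty$ be the closure of $\bigcup_T\mathcal C_T$. Constants such as $T_0$ and $P_0$ below may depend on the fading laws, the type of constraint, and $\alpha$.

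We use the standard SC bound, in which user $k$ successively decodes $M_K,\dots,M_k$.

\begin{lemma}[{\cite[Ch.~5]{Gamal2011}}]\label{lem:sc}
Let $U_K\to\dots\to U_1\to\bm X$ be a Markov chain, and let $U_{K+1}=\emptyset$. Suppose that the entries of $\bm X\in\mathbb R^T$ meet the support constraint almost surely and the average constraint in expectation. Then the tuple with
$R_l=\frac1T\min_{k\le l}\I(U_l;\bm Y_k|U_{l+1},S_k)$, $l\in[K]$, lies in $\mathcal C_T$.
\end{lemma}

\section{Capacity Region Characterization for Long Coherence Time}\label{sec:long}
We first collect single-user facts and define the region $\mathcal G(P)$. We then derive inner and outer bounds for arbitrary fading laws, and finally show where they meet.

\subsection{Preliminary}
Let $\Cs(s)$ be the capacity of the non-fading channel $\sqrt sX+Z$ under the given constraint.

\begin{lemma}[\cite{McKellips2004,Hranilovic2004,Lapidoth2009}]\label{lem:single}
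We have $\Cs(s)\to0$ as $s\to0$, and
\begin{equation}\label{eq:delta}
\gamma_P(s)\le\Cs(s)\le\gamma_P(s)+\delta(sP).
\end{equation}
Here $\delta$ is nonincreasing, does not depend on $P$, takes values in $[0,\frac23]$, and tends to zero at infinity. Under (C0), $\delta\equiv0$. Moreover, if $X$ lies in an interval of length $D$, then
\begin{equation}\label{eq:mck}
\h(X+Z)\le\log\bigl(D+\sqrt{2\pi e}\bigr).
\end{equation}
\end{lemma}

Only the form of $\delta$ needs comment. By scaling, $\Cs(s)-\gamma_P(s)$ is a function of $sP$. It is non-negative and vanishes at infinity \cite{Lapidoth2009}, and we take $\delta$ to be its least nonincreasing majorant. Under (C1), \eqref{eq:mck} gives $\delta\le\frac12\log2$. Under (C2) and (C3), we use $\Cs(s)\le\frac12\log\frac{e(2+\sqrt s\mathsf E)^2}{2\pi}$; see \cite[Lemma~6]{Yang2023}. The uniform law on $[0,2\mathsf E]$ is admissible, so $\mathsf E^2\le\pi eP/2$. The Cauchy--Schwarz inequality then gives $\delta\le\frac12\log(\frac{2e}\pi+\frac{e^2}4)<\frac23$.

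We call a continuous function $a:[0,\infty)\to[0,\infty)$ a \emph{profile} if $a(0)=0$ and $e^{2a}$ is concave. Every profile is nondecreasing. Let $\mathcal A$ be the set of profiles, and let $\mathcal A_{\Cs}=\{a\in\mathcal A:a\le\Cs\}$.

\begin{lemma}\label{lem:profile}
The set $\mathcal A$ is convex and closed under pointwise minima, and $\mathcal A_{\Cs}$ is compact under locally uniform convergence. If $\bm X\in\mathbb R^T$ takes finitely many values and $\bm Z$ is standard Gaussian and independent of $(W,\bm X)$, then $s\mapsto\frac1T\I(\bm X;\sqrt s\bm X+\bm Z|W)$ is a profile.
\end{lemma}
\begin{proof}
Minima and weighted geometric means of positive concave functions are concave. For $a\in\mathcal A_{\Cs}$, concavity gives $0\le e^{2a(s+t)}-e^{2a(s)}\le e^{2\Cs(t)}-1$, so compactness follows from the Arzel\`a--Ascoli theorem. By \cite{Costa1985}, $N(t)=\frac1{2\pi e}\exp\bigl(\frac2T\h(\bm X+\sqrt t\bm Z)\bigr)$ is concave. Hence so is $sN(1/s)$, which proves the last claim for constant $W$. Averaging over $W$ takes a weighted geometric mean.
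\end{proof}

A \emph{chain} is a tuple of profiles $0=a_0,a_1,\dots,a_K$ whose differences $d_k=a_k-a_{k-1}$ are all nondecreasing. It is a \emph{$P$-chain} if $a_K=\gamma_P$.

Next, equip the strip $\{(s,v):s>0,\ 0<v<P\}$ with the measure
\[
\dd\m=\frac{\dd s\dd v}{2(1+sv)^2}.
\]
Here $s$ is a channel gain and $v$ is a power level. An \emph{allocation} is a map $\kappa$ from the strip to $[K]$ that is nondecreasing in each argument. We define
\begin{align}
G_{k,l}(\kappa)&=\int_{\{\kappa=l\}}\F_k(s)\dd\m,\\
\mathcal G(P)&=\bigcup_\kappa\bigl\{\bm R:\ 0\le R_l\le G_{l,l}(\kappa),\ l\in[K]\bigr\}.\label{eq:G}
\end{align}
The number $G_{k,l}$ will be the rate at which user $k$ can decode the layer of user $l$. Allocations that depend only on $v$ correspond to ordinary power splitting. Note that $\mathcal G(P)$ depends on the numbering of the users.

\begin{lemma}\label{lem:region}
(a) For an allocation $\kappa$, put
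\[
a_k(s)=\m\{(t,u):t\le s,\ \kappa(t,u)\le k\},\qquad r_k(v)=\m\{(t,u):u>v,\ \kappa(t,u)\le k\}.
\]
Then $(a_k)$ is a $P$-chain, $G_{k,l}(\kappa)=\E[d_l(S_k)]$, and
\begin{equation}\label{eq:env}
a_k(s)=\inf_{0<v\le P}\{r_k(v)+\gamma_v(s)\}.
\end{equation}
Every $P$-chain arises in this way. A chain with $a_K\le\gamma_P$ becomes a $P$-chain when $a_K$ is replaced by $\gamma_P$.

(b) The region $\mathcal G(P)$ is compact and convex. For non-negative weights $\bm w$,
\begin{equation}\label{eq:support}
\Omega_P(\bm w):=\max_{\bm R\in\mathcal G(P)}\sum_kw_kR_k=\frac12\int_0^Pu_{\bm w}(v)\dd v,
\end{equation}
where
\begin{equation}\label{eq:u}
u_{\bm w}(v)=\max_{0=\sigma_0\le\sigma_1\le\dots\le\sigma_K=\infty}\ \sum_{k=1}^Kw_k\int_{\sigma_{k-1}}^{\sigma_k}\frac{\F_k(s)}{(1+sv)^2}\dd s .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:region}.
\end{proof}

\subsection{Bounds on Capacity Region}
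The inner bound uses SC with a whole codebook as the auxiliary variable.

\begin{theorem}[\textbf{Inner Bound}]\label{thm:in}
For every $\epsilon>0$ there are $T_0$ and $P_0$ such that, for all $T\ge T_0$, all $P>P_0$, and every allocation $\kappa$, the tuple
\begin{equation}
R_l^{\textnormal{in}}(\kappa)=\Bigl(\min_{k\le l}G_{k,l}(\kappa)-\epsilon\Bigr)^+,\qquad l\in[K],
\end{equation}
lies in $\mathcal C_T$. Under (C0), one can take $P_0=0$.
\end{theorem}
\begin{proof}
\emph{1) Decomposition of the input.} Fix $\Delta,\eta>0$ and an integer $L$. Put $v_0=P$ and $v_i=(L+1-i)\Delta$ for $i\in[L]$. We write the input as a sum $X=B_1+\dots+B_{L+1}$ of independent terms. The terms $B_2,\dots,B_{L+1}$ are $\mathcal N(0,\Delta)$ conditioned on $[-b,b]$, where $b$ is so large that each has entropy power at least $e^{-2\eta}\Delta$.

Under (C1)--(C3), take $B_1=Lb+e^{-\eta}\xi$. For large $P$, we have $P>L\Delta$ and $X$ is admissible. Under (C0), if $P\le L\Delta$, first lower $L$ to the largest integer with $L\Delta<P$. Then take $B_1\sim\mathcal N(0,e^{-2\eta}(P-L\Delta))$.

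Let $g_i(s)=\I(X;\sqrt sX+Z|B_1,\dots,B_i)$ for $0\le i\le L$. Then
\begin{equation}\label{eq:g}
\gamma_{v_i}(s)-\eta\le g_i(s)\le\gamma_{v_i}(s)+\delta(sP).
\end{equation}
The lower bound is the EPI. The upper bound follows from \eqref{eq:delta} for $i=0$. For $i\ge1$ it holds because $B_{i+1}+\dots+B_{L+1}$ has variance at most $v_i$.

\emph{2) Auxiliary variables.} Build a rooted tree of depth $L$. The children of each node at depth $i-1$ are indexed by $(j_{1,i},\dots,j_{K-1,i})\in[N_{1,i}]\times\dots\times[N_{K-1,i}]$, where
\[
N_{k,i}=\bigl\lceil\exp\bigl(T\,\m\{\kappa=k,\ v_i<v<v_{i-1}\}\bigr)\bigr\rceil .
\]
Label each edge into depth $i$, independently, with a vector of $T$ i.i.d.\ copies of $B_i$. Let $\mathcal T$ be the collection of labels. Choose the indices $J_k=(j_{k,i})_{i\in[L]}$, $k<K$, uniformly and independently. They select a path with labels $\bm B_1,\dots,\bm B_L$. With a fresh vector $\bm B_{L+1}$ of i.i.d.\ copies of $B_{L+1}$, put $\bm X=\bm B_1+\dots+\bm B_{L+1}$. In Lemma~\ref{lem:sc}, take
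\[
U_k=(\mathcal T,J_k,\dots,J_{K-1})\quad(2\le k\le K),\qquad U_1=(U_2,\bm X).
\]
Let $\bm Y=\sqrt s\bm X+\bm Z$ and $\hat a_k(s)=\frac1T\I(\bm X;\bm Y|U_{k+1})$. The resulting rates are
\begin{equation}\label{eq:rates}
R_l=\min_{k\le l}\E[\hat a_l(S_k)-\hat a_{l-1}(S_k)].
\end{equation}
Clearly $\hat a_0=0$. Also $\hat a_K=g_0$, because $\bm X$ has i.i.d.\ entries.

\emph{3) Information carried by a subtree.} Fix $k\in[K-1]$. Given $U_{k+1}$, the path is uniform in a subtree with $Q_i=\prod_{i'\le i}\prod_{l\le k}N_{l,i'}$ nodes at depth $i$, where
\begin{equation}\label{eq:count}
0\le\log Q_i-Tr_k(v_i)\le KL\log2 .
\end{equation}
We claim that
\begin{equation}\label{eq:tree}
0\le\min_{0\le i\le L}\{\log Q_i+Tg_i(s)\}-T\hat a_k(s)\le\log(L+1)+2\sqrt{(L+1)T}.
\end{equation}
For the left inequality, reveal the node at depth $i$. It has entropy $\log Q_i$, and together with $U_{k+1}$ it determines $\bm B_1,\dots,\bm B_i$.

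For the right inequality, let $q_i$ be the conditional density of $\bm Y$ given $\bm B_1,\dots,\bm B_i$, evaluated at the realized values. The density $p(\bm Y|U_{k+1})$ is an average over the leaves of the subtree. Condition on the true path, on $\bm B_1,\dots,\bm B_{L+1}$, and on $\bm Y$. A leaf that shares exactly $i$ edges with the true path contributes $q_i$ in expectation, and such leaves form a fraction at most $1/Q_i$. Put $\imath_i=\log(q_{L+1}/q_i)$. Jensen's inequality gives
\[
T\hat a_k(s)=\E\log\frac{q_{L+1}}{p(\bm Y|U_{k+1})}\ge-\E\log\sum_{i=0}^L\frac{e^{-\imath_i}}{Q_i}\ge\E\min_i\{\log Q_i+\imath_i\}-\log(L+1).
\]
Each $\imath_i$ has mean $Tg_i(s)$ and is a sum of $T$ i.i.d.\ terms. A real random variable $V$ with a log-concave density $f$ satisfies $\operatorname{Var}(\log f(V))\le1$ \cite{Fradelizi2016}. The $B_i$ and $Z$ are log-concave, and so are their weighted sums. Hence $\operatorname{Var}(\imath_i)\le4T$ and $\E\max_i|\imath_i-\E\imath_i|\le2\sqrt{(L+1)T}$. This proves \eqref{eq:tree}.

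\emph{4) Discretization.} We compare the infimum in \eqref{eq:env} with the minimum over $v_0,\dots,v_L$. A level $v\le v_1$ can be rounded up to the grid. This does not increase $r_k$, and it increases $\gamma_v(s)$ by at most $\gamma_\Delta(s)$. If $L$ was lowered in Step~1, this applies to every $v\le P$. Otherwise, for $v>v_1$ we have $r_k(v_1)\le r_k(v)+\frac12\log(v/v_1)$, so
\[
r_k(v_1)+\gamma_{v_1}(s)\le r_k(v)+\gamma_v(s)+\tfrac12\log\Bigl(1+\frac1{sL\Delta}\Bigr).
\]
Together with \eqref{eq:g}, \eqref{eq:count}, and \eqref{eq:tree}, this gives, for all $k\in[K]$ and $s>0$,
\begin{equation}\label{eq:err}
|\hat a_k(s)-a_k(s)|\le\gamma_\Delta(s)+\tfrac12\log\Bigl(1+\frac1{sL\Delta}\Bigr)+\eta+\delta(sP)+\frac c{\sqrt T}.
\end{equation}
Here $L$ has its original value, and $c$ depends only on $K$ and $L$. At $s=0$ the left side is zero.

Choose $\eta$ and $\Delta$ small, then $L$ large, and then $P_0$ and $T_0$ large. By \eqref{eq:moment} and dominated convergence, this makes $\E|\hat a_l(S_k)-a_l(S_k)|\le\epsilon/2$ for all $k$, $l$, and $\kappa$. Under (C0), no condition on $P$ is needed. The theorem now follows from \eqref{eq:rates} and Lemma~\ref{lem:region}(a).
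\end{proof}

The outer bound rests on the following uncrossing lemma. For a function $d$, write $\underline d(s)=\inf_{t\ge s}d(t)$. For $\bm a=(a_1,\dots,a_K)\in\mathcal A^K$, which need not be a chain, put $a_0=0$, $d_k=a_k-a_{k-1}$, and
\begin{equation}
\Psi(\bm a)=\sum_{k=1}^Kw_k\,\E[\underline{d_k}(S_k)].
\end{equation}

\begin{lemma}\label{lem:uncross}
Let $0<w_1\le\dots\le w_K$ and $\Psi(\bm a)>-\infty$.

(a) There are profiles $\tilde a_k\le a_k$ with $\tilde a_1\le\dots\le\tilde a_K$ and $\Psi(\tilde{\bm a})\ge\Psi(\bm a)$.

(b) If $a_1\le\dots\le a_K$, there is a chain with $\tilde a_k\le a_k$ and $\Psi(\tilde{\bm a})\ge\Psi(\bm a)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:uncross}.
\end{proof}

\begin{theorem}[\textbf{Outer Bound}]\label{thm:out}
Let $0\le w_1\le\dots\le w_K$. For all $T$ and $P$, every $\bm R\in\mathcal C_T$ satisfies
\begin{equation}\label{eq:out}
\sum_kw_k\bigl(R_k-\epsilon_k(P)\bigr)\le\Omega_P(\bm w),
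\end{equation}
where $\epsilon_k(P)=\E[\delta(S_kP);S_k>0]$. We have $\epsilon_k(P)\to0$ as $P\to\infty$, and $\epsilon_k(P)=0$ under (C0).
\end{theorem}

No ordering of the fading laws is assumed. The theorem therefore applies to any non-negative weights once the users are renumbered.

\begin{proof}
The claims about $\epsilon_k$ follow from Lemma~\ref{lem:single}. By continuity, we may assume $w_1>0$.

\emph{1) A bound for each enhancement.} For each $k$, let $\tilde S_k$ be stochastically at least as large as $S_k$, with $\E\log(1+\tilde S_k)<\infty$. Let $O_k^n$ denote the gains and outputs of a receiver whose fading law is that of $\tilde S_k$. We take these receivers to be conditionally independent given $\bm X^n$. Receiver $k$ can simulate user $k$ by attenuating its output and adding noise. With $V_k=(M_{k+1},\dots,M_K)$, Fano's inequality gives
\[
nT(R_k-o(1))\le\I(M_k;O_k^n|V_k)=\I(\bm X^n;O_k^n|V_k)-\I(\bm X^n;O_k^n|V_{k-1}).
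\]
The last term is zero for $k=1$. Hence $nT(\sum_kw_kR_k-o(1))$ is at most
\begin{equation}\label{eq:fano}
w_K\I(\bm X^n;O_K^n)+\sum_{k<K}\bigl[w_k\I(\bm X^n;O_k^n|V_k)-w_{k+1}\I(\bm X^n;O_{k+1}^n|V_k)\bigr].
\end{equation}
Fix $k<K$. Write $O=O_k$, $\hat O=O_{k+1}$, and $W_i=(V_k,O^{i-1},\hat O_{i+1}^n)$. Telescoping $\I(\bm X^n;O^i,\hat O_{i+1}^n|V_k)$ over $i$ gives
\[
\I(\bm X^n;O^n|V_k)-\I(\bm X^n;\hat O^n|V_k)=\sum_i\bigl[\I(\bm X_i;O_i|W_i)-\I(\bm X_i;\hat O_i|W_i)\bigr].
\]
Since $W_i\to\bm X_i\to\hat O_i$ is a Markov chain, we also have
\[
\I(\bm X^n;\hat O^n|V_k)=\sum_i\I(\bm X_i;\hat O_i|V_k,\hat O_{i+1}^n)\ge\sum_i\I(\bm X_i;\hat O_i|W_i).
\]
Multiply the first relation by $w_k$, and subtract $w_{k+1}-w_k\ge0$ times the second. The $k$th bracket in \eqref{eq:fano} is then at most $nT\bigl(w_k\E[a_k(\tilde S_k)]-w_{k+1}\E[a_k(\tilde S_{k+1})]\bigr)$, where
\[
a_k(s)=\frac1{nT}\sum_i\I(\bm X_i;\sqrt s\bm X_i+\bm Z|W_i).
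\]
Define $a_K$ in the same way with no conditioning. The first term of \eqref{eq:fano} is at most $nTw_K\E[a_K(\tilde S_K)]$. Each $a_k$ is a profile by Lemma~\ref{lem:profile}. Also $a_k\le\Cs$, because mutual information is concave in the input law and the average law of the symbols is admissible. Letting $n\to\infty$, we obtain
\begin{equation}\label{eq:enh}
\sum_kw_kR_k\le\max_{\bm a\in\mathcal A_{\Cs}^K}\ \sum_kw_k\E[d_k(\tilde S_k)].
\end{equation}

\emph{2) The best enhancement.} The objective in \eqref{eq:enh} is affine in $\bm a$. By dominated convergence it is continuous on the compact convex set $\mathcal A_{\Cs}^K$. It is also affine in the laws of the $\tilde S_k$, which range over a convex set. Under these conditions, Fan's minimax theorem \cite{Fan1953} allows the infimum over the laws and the maximum over $\bm a$ to be exchanged. So a single $\bm a\in\mathcal A_{\Cs}^K$ satisfies $\sum_kw_kR_k\le\sum_kw_k\E[d_k(\tilde S_k)]$ for all enhancements.

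Take $\tilde S_k$ to be the least minimizer of $d_k$ on $[S_k,S_k\vee\ell]$, and let $\ell\to\infty$. Monotone convergence gives
\begin{equation}\label{eq:psi}
\sum_kw_kR_k\le\Psi(\bm a).
\end{equation}

\emph{3) Uncrossing.} By Lemma~\ref{lem:uncross}(a), we may assume $a_1\le\dots\le a_K\le\Cs$. Replace each $a_k$ by $a_k\wedge\gamma_P$. The order is preserved, so $\underline{d_k}(0)=0$ both before and after. By \eqref{eq:delta}, $d_k(t)$ falls by at most $\delta(tP)$, and hence $\underline{d_k}(s)$ falls by at most $\delta(sP)$. Thus $\Psi$ falls by at most $\sum_kw_k\epsilon_k(P)$.

Lemma~\ref{lem:uncross}(b) now gives a chain with $a_K\le\gamma_P$ and no smaller value of $\Psi$. For a chain, $\underline{d_k}=d_k$. So $\Psi\le\Omega_P(\bm w)$ by Lemma~\ref{lem:region}, which proves \eqref{eq:out}.
\end{proof}

\subsection{Asymptotic Capacity Region}
Suppose now that the users are numbered so that
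\begin{equation}\label{eq:order}
\text{for all }k<l,\qquad p_k>p_l\quad\text{or}\quad\F_k\ge\F_l\text{ everywhere}.
\end{equation}
Such a numbering exists whenever the outage probabilities are distinct, whatever the laws of the nonzero gains may be. For $k<l$, put $\theta_{k,l}=0$ if $\F_k\ge\F_l$ everywhere, and otherwise put
\begin{equation}\label{eq:theta}
\theta_{k,l}=\inf_{1<\lambda<p_k/p_l}\ \frac1{\lambda-1}\int_0^\infty\bigl(\lambda\F_l(s)-\F_k(s)\bigr)^+\frac{\dd s}{2s}.
\end{equation}
The integrand vanishes near zero, and it is integrable at infinity by \eqref{eq:moment}. Hence the thresholds
\[
\theta_1=0,\qquad\theta_l=\max_{k<l}\theta_{k,l}\quad(l\ge2)
\]
are finite. They depend neither on $P$ nor on $T$, whereas each single-user capacity grows like $\frac{p_k}2\log P$.

\begin{theorem}[\textbf{Asymptotic Capacity Region}]\label{thm:main}
Assume \eqref{eq:order}. For every $\epsilon>0$ there are $T_0$ and $P_0$ such that the following hold for all $P>P_0$ and all $\bm R$ with $R_l\ge\theta_l$, $l\in[K]$.
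\begin{itemize}
\item[(i)] If $\bm R\in\mathcal G(P)$, then $((R_l-\epsilon)^+)_{l\in[K]}\in\mathcal C_T$ for every $T\ge T_0$.
\item[(ii)] If $\bm R\notin\mathcal G(P)$, then $(R_l+\epsilon)_{l\in[K]}\notin\mathcal C_T$ for every $T\ge1$.
\end{itemize}
Under (C0), for every $P>0$,
\begin{equation}\label{eq:exact}
\mathcal C_\infty\cap\{R_l\ge\theta_l,\ l\in[K]\}=\mathcal G(P)\cap\{R_l\ge\theta_l,\ l\in[K]\}.
\end{equation}
\end{theorem}

A user with rate zero can be deleted before the theorem is applied.

\begin{proof}
We first show that every allocation satisfies, for $k<l$,
\begin{equation}\label{eq:dec}
G_{l,l}\ge\theta_l\quad\Longrightarrow\quad G_{k,l}\ge G_{l,l}.
\end{equation}
This is clear if $\F_k\ge\F_l$. Otherwise, since $\int_0^\infty(1+sv)^{-2}\dd v=1/s$,
\[
G_{k,l}-G_{l,l}\ge(\lambda-1)G_{l,l}-\int_0^\infty(\lambda\F_l-\F_k)^+\frac{\dd s}{2s}.
\]
Letting $\lambda$ run through a minimizing sequence in \eqref{eq:theta}, which is bounded, proves \eqref{eq:dec}. Claim (i) follows from \eqref{eq:dec} and Theorem~\ref{thm:in}.

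For (ii), take $P$ so large that all $\epsilon_k(P)\le\epsilon$, and suppose that $(R_l+\epsilon)_l\in\mathcal C_T$. By Theorem~\ref{thm:out}, $\sum_kw_kR_k\le\Omega_P(\bm w)$ for all nondecreasing non-negative $\bm w$. These weighted sums are exactly the non-negative combinations of the tail sums $\sum_{l\ge k}R_l$. Since $\mathcal G(P)$ is compact and convex, separation gives a $P$-chain whose rates $G_l=\E[d_l(S_l)]$ satisfy
\begin{equation}\label{eq:tails}
\sum_{l\ge k}G_l\ge\sum_{l\ge k}R_l,\qquad k\in[K].
\end{equation}

We modify this chain for $l=K,\dots,2$ in turn. Suppose that $G_j=R_j$ for all $j>l$. Then \eqref{eq:tails} gives $G_l\ge R_l\ge\theta_l$. Choose $t\in[0,1]$ with $(1-t)G_l=R_l$, and replace $a_{l-1}$ by $(1-t)a_{l-1}+ta_l$. The result is a $P$-chain in which user $l$ has rate $R_l$. By \eqref{eq:dec}, the rate of user $l-1$ grows by $t\,\E[d_l(S_{l-1})]\ge tG_l$. So \eqref{eq:tails} still holds. At the end, $G_l=R_l$ for $l\ge2$ and $G_1\ge R_1$. Hence $\bm R\in\mathcal G(P)$, which proves (ii).

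Under (C0), claim (i) holds for every $P$, so the right side of \eqref{eq:exact} is contained in the left. Also, \eqref{eq:out} holds on all of $\mathcal C_\infty$ with $\epsilon_k=0$. The proof of (ii) with $\epsilon=0$ then gives the other inclusion.
\end{proof}

The next theorem is the fading counterpart of the hyperplane in \cite{Yang2023}. Let $\bm w^\star=(1/p_1,\dots,1/p_K)$ and
\begin{equation}\label{eq:Lambda}
\Lambda=\frac12\int_0^\infty\Bigl(u_{\bm w^\star}(v)-\frac1{1+v}\Bigr)\dd v .
\end{equation}
This integral converges absolutely by \eqref{eq:moment}, because
\[
\E[\psi_v(S_1)|S_1>0]\le u_{\bm w^\star}(v)\le\frac1v\wedge\sum_k\E[\psi_v(S_k)|S_k>0].
\]

\begin{theorem}[\textbf{High-SNR Hyperplane}]\label{thm:plane}
Assume \eqref{eq:order}. For every $\epsilon>0$ there are $\rho$, $T_0$, and $P_0$ such that the following hold for $P>P_0$. For every $T$, all $\bm R\in\mathcal C_T$ satisfy
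\[
\sum_k\frac{R_k}{p_k}\le\frac12\log P+\Lambda+\epsilon.
\]
For $T\ge T_0$, the region $\mathcal C_T$ contains every $\bm R$ with $\min_kR_k\ge\rho$ and
\begin{equation}\label{eq:planein}
\sum_k\frac{R_k}{p_k}\le\frac12\log P+\Lambda-\epsilon.
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{eq:support}, $\Omega_P(\bm w^\star)-\frac12\log P\to\Lambda$. The weights $\bm w^\star$ are nondecreasing by \eqref{eq:order}, so the first claim follows from Theorem~\ref{thm:out}.

For the second claim, let $\kappa$ attain $\Omega_P(\bm w^\star)$, and fix $s_0,V>0$. For each $k$, define an allocation $\kappa_k$ in two steps. First raise $\kappa$ to at least $k$ on $\{v>V\}$. Then lower the result to at most $k$ on $\{s<s_0\}$. Put $x^k_l=G_{l,l}(\kappa_k)/p_l$. Since $0\le\F_l/p_l\le1$,
\[
\Omega_P(\bm w^\star)-\sum_lx_l^k\le\sum_l\int_0^{s_0}\Bigl(1-\frac{\F_l(s)}{p_l}\Bigr)\frac{\dd s}{2s}+\frac12\log\Bigl(1+\frac1{s_0V}\Bigr),
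\]
where the last term bounds $\m\{s\ge s_0,\ v>V\}$. By \eqref{eq:moment}, we can choose $s_0$ and then $V$, independently of $P$, so that the right side is at most $\epsilon/4$. For large $P$ we then have $\sum_lx_l^k\ge\frac12\log P+\Lambda-\epsilon/2$. Moreover, $\kappa_k=k$ on $\{s<s_0,\ v>V\}$. Hence, for $l\ne k$,
\[
x_l^k\le c_0:=\max_j\E[\gamma_V(S_j)]/p_j+\epsilon/4 .
\]

Now let $\bm x$ satisfy $\min_lx_l\ge c_0$ and $\sum_lx_l\le\frac12\log P+\Lambda-\epsilon/2$. For any non-negative $\bm w$ with largest entry $w_k$,
\[
\sum_lw_l(x_l-x_l^k)=w_k\sum_l(x_l-x_l^k)-\sum_{l\ne k}(w_k-w_l)(x_l-x_l^k)\le0 .
\]
Since $\mathcal G(P)$ is compact, convex, and closed under lowering rates, it follows that $(p_lx_l)_l\in\mathcal G(P)$. Take $\rho=c_0\vee\max_l\theta_l$ and $\epsilon'=\epsilon/(2\sum_k1/p_k)$. If $\min_kR_k\ge\rho$ and \eqref{eq:planein} holds, then $(R_l+\epsilon')_l\in\mathcal G(P)$. Theorem~\ref{thm:main}(i), applied with $\epsilon'$, completes the proof.
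\end{proof}

Without fading, $p_k=1$ and $\Lambda=\frac12\log\max_kS_k$, which gives the hyperplane of \cite{Yang2023}.

\begin{example}[Log-normal turbulence with outages]
Given $S_k>0$, let $\log S_k\sim\mathcal N(\mu_k,\tau_k^2)$. Suppose that $p_1>\dots>p_K$ and $0<\tau_1<\dots<\tau_K$, with arbitrary $\mu_k$. No two of these laws are stochastically ordered. The index that maximizes $\F_k(s)/p_k$ is the one that minimizes $(\log s-\mu_k)/\tau_k$, and it is nondecreasing in $s$. So the pointwise maximum is feasible in \eqref{eq:u}. This maximum is the survival function of $S^\star=\exp\max_k(\mu_k+\tau_kZ)$, where $Z\sim\mathcal N(0,1)$. Hence $u_{\bm w^\star}(v)=\E[\psi_v(S^\star)]$ and
\[
\Lambda=\tfrac12\,\E\Bigl[\max_k(\mu_k+\tau_kZ)\Bigr].
\]
\end{example}

\begin{example}[The thresholds cannot be lowered in general]
Consider (C0) with $K=2$ and $S_k\in\{0,s_k\}$, where $p_1>p_2$, $s_1<s_2$, and $p_2s_2\le p_1s_1$. Then $\theta_2=\frac{p_1p_2}{2(p_1-p_2)}\log\frac{s_2}{s_1}$. By concavity of $\psi_v$, we have $p_2\psi_v(s_2\wedge\sigma)\le p_1\psi_v(s_1\wedge\sigma)$ for all $\sigma$. Theorem~\ref{thm:out}, with equal weights and the users exchanged, therefore gives $R_1+R_2\le p_1\gamma_P(s_1)$.

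On the other hand, for $\sigma\le s_1$, allocating $\{s<\sigma\}$ to user 1 gives the point $\bigl(p_1\gamma_P(\sigma),\,p_2(\gamma_P(s_2)-\gamma_P(\sigma))\bigr)$ of $\mathcal G(P)$. This point violates the sum-rate bound exactly when $R_2<\frac{p_1p_2}{p_1-p_2}(\gamma_P(s_2)-\gamma_P(s_1))$. The right side tends to $\theta_2$ as $P\to\infty$.
\end{example}

\section{Capacity Region Characterization for Arbitrary Coherence Time}\label{sec:any}
We now drop \eqref{eq:order} and bound the whole region, for all $T$ and $P$ and all four constraints. For $\bm w\in[0,1]^K$, put
\begin{equation}
\F_{\bm w}(s)=\max_kw_k\F_k(s),\qquad\Gamma_P(\bm w)=\int_0^\infty\F_{\bm w}(s)\gamma_P'(s)\dd s .
\end{equation}
This expression and the use of binary digits come from \cite{Tse2012}. What we add is a guard of about $\log_2K$ digits. It reduces the loss of each user to $1/K$, and its cost is paid only once.

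\begin{theorem}[\textbf{Inner Bound}]\label{thm:in2}
For every $\bm w\in[0,1]^K$,
\[
\max_{\bm R\in\mathcal C_T}\sum_kw_kR_k\ge\Gamma_P(\bm w)-\log K-2.71 .
\]
\end{theorem}
\begin{proof}
Use i.i.d.\ symbols that are uniform on $[0,\mathsf A]$ under (C1), on $[0,2\mathsf E]$ under (C2) and (C3), and on $[-\sqrt{3P},\sqrt{3P}]$ under (C0). Let $D$ be the length of this interval. In every case $P':=D^2/(2\pi e)\ge4P/e^2$.

The binary digits $\beta_1,\beta_2,\dots$ of the position of $X$ in the interval are independent and uniform. Each digit is given to one user, who decodes it and treats the other digits as noise. For $Y=\sqrt sX+Z$, we have $\h(Y)\ge\log(\sqrt sD)$. With \eqref{eq:mck}, this gives
\[
\mathsf H(\beta_j|Y)\le\mathsf H(\beta_1,\dots,\beta_j|Y)=j\log2-\h(Y)+\h(Y|\beta_1,\dots,\beta_j)\le\frac{2^j}{\sqrt{sP'}}.
\]
Put $s_j=4^{j+1}K^2/P'$, and give digit $j$ to a user $k$ that maximizes $w_k\F_k(s_j)$. This digit supports a rate of at least
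\[
\F_k(s_j)\log2-\E\Bigl[\frac{2^j}{\sqrt{S_kP'}};\,S_k>s_j\Bigr].
\]
For every $s$, we have $\sum_{j:s_j<s}2^j/\sqrt{sP'}\le1/K$. So the subtracted terms add up to at most $1$ over all digits and users. Using finitely many digits and passing to the limit, we obtain a weighted sum rate of at least
\[
\sum_{j\ge1}\F_{\bm w}(s_j)\log2-1\ge\int_{s_1}^\infty\F_{\bm w}(s)\frac{\dd s}{2s}-1\ge\Gamma_P(\bm w)-\gamma_P(s_1)-1 .
\]
Finally, $\gamma_P(s_1)\le\frac12\log(1+4e^2K^2)\le\log K+1.71$.
\end{proof}

\begin{theorem}[\textbf{Outer Bound}]\label{thm:out2}
Every $\bm R\in\mathcal C_T$ satisfies
\begin{equation}\label{eq:out2}
\sum_kw_kR_k\le\Gamma_P(\bm w)+\tfrac23\qquad\text{for all }\bm w\in[0,1]^K .
\end{equation}
Conversely, for every non-negative $\bm R$ that satisfies \eqref{eq:out2}, there is $\bm R'\in\mathcal C_T$ with
\[
\sum_k(R_k-R_k')^+\le\log K+3.4 .
\]
\end{theorem}
\begin{proof}
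By continuity and renumbering, we may assume $0<w_1\le\dots\le w_K$. By \eqref{eq:psi} and both parts of Lemma~\ref{lem:uncross}, there is a chain with $a_K\le\Cs$ and
\[
\sum_kw_kR_k\le\sum_k\int_0^\infty w_k\F_k(s)d_k'(s)\dd s\le\int_0^\infty\F_{\bm w}(s)a_K'(s)\dd s=\E[a_K(S)],
\]
where $S$ has survival function $\F_{\bm w}$. Since $\E[\gamma_P(S)]=\Gamma_P(\bm w)$, Lemma~\ref{lem:single} gives \eqref{eq:out2}. For the second claim, the minimax theorem and Theorem~\ref{thm:in2} give
\[
\min_{\bm R'\in\mathcal C_T}\sum_k(R_k-R_k')^+=\max_{\bm w\in[0,1]^K}\min_{\bm R'\in\mathcal C_T}\sum_kw_k(R_k-R_k')\le\log K+2.71+\tfrac23 .\qedhere
\]
\end{proof}

The order $\log K$ in Theorem~\ref{thm:in2} cannot be improved. Under (C0), take the constant gains $S_k=e^k/P$ and the weights $w_k=(K+1-k)/K$. Then $\Gamma_P(\bm w)=\frac1K\sum_k\gamma_P(S_k)\ge K/4$. By the Gaussian BC capacity region \cite{Gamal2011}, the weighted sum rate is at most
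\[
\frac12\int_0^P\max_kw_k\psi_v(S_k)\dd v\le\frac1{2K}\int_{-\infty}^{K+1}\max_{x\ge0}\frac x{1+e^{x-y}}\dd y .
\]
The inner maximum is the root $\omega$ of $\omega+\log\omega=y-1$. So the right side equals $\frac1{2K}(\omega_0+\omega_0^2/2)$, where $\omega_0+\log\omega_0=K$. This is $K/4-\frac12\log K+O(1)$.

\section{Concluding Remarks}\label{sec:end}
We have studied $K$-user OI-BCs whose fading is unknown to the transmitter and need not be ordered. When the outage probabilities are distinct, any layer of sufficiently high rate can be decoded by all users that are in outage less often. Together with the new outer bound, this determines the capacity region above fixed rate thresholds, in the limit of high SNR and long coherence time. Under a second-moment constraint, high SNR is not needed.

We have not determined the region exactly below the thresholds, for unordered users with equal outage probabilities, or for a fixed coherence time. In these cases Theorem~\ref{thm:out} still gives an outer bound, and Sec.~\ref{sec:any} gives the region to within $\log K+3.4$ nats in total.

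\appendices
\section{Proof of Lemma~\ref{lem:region}}\label{app:region}
(a) Let $\sigma_k(v)=\sup\{s:\kappa(s,v)\le k\}$, with $\sup\emptyset=0$. This function is nonincreasing, and
\begin{align*}
a_k(s)&=\frac12\int_0^P\psi_u(s\wedge\sigma_k(u))\dd u,\\
r_k(v)+\gamma_v(s)&=\frac12\int_0^v\psi_u(s)\dd u+\frac12\int_v^P\psi_u(\sigma_k(u))\dd u .
\end{align*}
The second expression is at least the first, and it tends to the first as $v\to\sup\{u:\sigma_k(u)\ge s\}$. This proves \eqref{eq:env}. Thus $e^{2a_k}$ is an infimum of affine functions, and $a_k$ is a profile. The chain property is immediate, and $G_{k,l}=\E[d_l(S_k)]$ follows from Fubini's theorem.

Conversely, let $a\le\gamma_P$ be a profile. Put $\varphi=e^{2a}$, and let primes denote right derivatives. Then $\varphi'$ is nonincreasing with values in $[0,P]$, and $\varphi(s)-s\varphi'(s)$ is nondecreasing and at least $1$. So $\nu(s)=\varphi'(s)/(\varphi(s)-s\varphi'(s))$ is nonincreasing with values in $[0,P]$, and
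\[
a'(s)=\frac{\nu(s)}{2(1+s\nu(s))}=\int_0^{\nu(s)}\frac{\dd v}{2(1+sv)^2}.
\]
In particular $a'\le\gamma_P'$, which proves the last claim of (a). For a $P$-chain, the corresponding functions satisfy $0=\nu_0\le\nu_1\le\dots\le\nu_K=P$. Then $\kappa(s,v)=\min\{k:v<\nu_k(s)\}$ is an allocation that generates the chain.

(b) The $P$-chains form a closed convex subset of $\mathcal A_{\Cs}^K$, and the rates are continuous affine functions of the chain. So $\mathcal G(P)$ is compact and convex. The inequality ``$\le$'' in \eqref{eq:support} is clear. For equality, it suffices to find maximizers $\bm\sigma(v)$ of \eqref{eq:u} that are nonincreasing in $v$. We use a discounting argument of the kind found in \cite{Quah2009}.

The objective in \eqref{eq:u} is a sum of continuous functions of single coordinates $\sigma_k\in[0,\infty]$. Its maximizers therefore form a compact lattice, and we let $\bm\sigma(v)$ be the least one. Fix $v<\hat v$. Let $\kappa(s)=k$ on $[\sigma_{k-1}(v),\sigma_k(v))$, and define $\hat\kappa$ from $\hat v$ in the same way. Write $f_\kappa(s)=w_{\kappa(s)}\F_{\kappa(s)}(s)$, and put
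\[
g=f_\kappa-f_{\kappa\wedge\hat\kappa}=f_{\kappa\vee\hat\kappa}-f_{\hat\kappa}.
\]
For $c\in(0,\infty]$, the labeling that equals $\kappa\wedge\hat\kappa$ on $[0,c)$ and $\kappa$ elsewhere is nondecreasing. Optimality of $\kappa$ gives $\int_0^cg(s)(1+sv)^{-2}\dd s\ge0$.

The ratio $(1+sv)^2/(1+s\hat v)^2$ is positive and decreasing in $s$, so it is a mixture of indicators of such intervals $[0,c)$. Hence $\int_0^\infty g(s)(1+s\hat v)^{-2}\dd s\ge0$, and $\kappa\vee\hat\kappa$ is optimal at $\hat v$. Its breakpoints are $\bm\sigma(v)\wedge\bm\sigma(\hat v)$. Since $\bm\sigma(\hat v)$ is the least maximizer, $\bm\sigma(\hat v)\le\bm\sigma(v)$.

\section{Proof of Lemma~\ref{lem:uncross}}\label{app:uncross}
We use the following test. A continuous function on $[0,\infty)$ is concave if, near each $s_0>0$, it lies below a concave function that agrees with it at $s_0$. Indeed, if the function dipped below a chord, this property would fail at the leftmost point of deepest dip.

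(a) For $k=K,\dots,2$ in turn, put $a=a_k$, $b=a_{k-1}$, and $d=a-b$. Replace $a_{k-1}$ by
\[
\tilde b=b+\zeta,\qquad\zeta(s)=\min_{t\le s}d(t).
\]
Since $\Psi>-\infty$ and $d$ is continuous, $c=-\inf d$ is finite. We have $-c\le\zeta\le0$ and $\tilde b\le a\wedge b$. Also $\tilde b\ge0$, because $b(s)+d(t)\ge a(t)$ for $t\le s$.

If $\zeta(s_0)=d(s_0)$, then $e^{2a}$ touches $e^{2\tilde b}$ from above at $s_0$. Otherwise $\zeta$ is constant near $s_0$, and $e^{2\tilde b}$ is locally a multiple of $e^{2b}$. By the test, $\tilde b$ is a profile.

The new $k$th difference is $d-\zeta\ge0$. We claim that
\begin{equation}\label{eq:gain}
\inf_{t\ge s}\{d(t)-\zeta(t)\}\ge\underline d(s)+c\qquad\text{for all }s\ge0 .
\end{equation}
If $\zeta(s)=-c$, then $\zeta=-c$ on $[s,\infty)$, and equality holds. If $\zeta(s)>-c$, then the infimum of $d$ is approached on $[s,\infty)$, so the right side is zero. This proves \eqref{eq:gain}.

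Thus the $k$th term of $\Psi$ gains at least $w_kc$. The $(k-1)$th term loses at most $w_{k-1}c\le w_kc$, and the other terms do not change. Later steps lower only $a_1,\dots,a_{k-2}$, so the final profiles are ordered.

(b) For $k=1,\dots,K$ in turn, put $a=a_k$, $b=a_{k-1}$, and $d=a-b\ge0$. Replace $a_k$ by $\tilde a=b+\underline d$. This function is continuous, and $b\le\tilde a\le a$. At each $s_0>0$, either $\tilde a(s_0)=a(s_0)$ or $\underline d$ is constant near $s_0$. By the test, $\tilde a$ is a profile.

The new $k$th difference is $\underline d$, which is nondecreasing, and the $k$th term of $\Psi$ is unchanged. Lowering $a_k$ can only increase the $(k+1)$th term, and it preserves the order of the profiles. After the last step, the profiles form a chain.

\end{document}
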